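Claude

*Autonomous unpublished manuscript*

*Research Note*

# Potential-Based Shaping is a Weight Initialization Exactly When the Potential is a Fixed Feature

## Abstract

A learner that stores its Q-values in a table has no need for potential-based shaping. Wiewiora (2003) showed that adding the potential to the initial table has the same effect, and left open the case of a learner with a restricted representation of state.

In this note, we give a necessary and sufficient condition for the equivalence. It applies to all linear approximators, and to the usual smooth nonlinear ones when their weights are not redundant. Shaping can be replaced by a choice of initial weights exactly when moving along one fixed direction in weight space always adds a proportional multiple of the potential. Being able to represent the potential is not enough. Under mild further assumptions, the condition remains necessary when the learners only have to share their Boltzmann policies in one given task, or only their greedy actions. For almost every initialization of a deep tanh network on a continuous state space, only constant potentials qualify. We reach the same conclusion for ReLU and logistic networks on connected state spaces, at every size and every initialization.

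## 1. Shaping and Initialization

Ng, Harada, and Russell (1999) showed how to guide a reinforcement learner without changing which policies are optimal. The designer picks a *potential function* $\Phi$ on the states, and a transition from $s$ to $s'$ earns the extra reward

$$F(s,s')=\gamma\Phi(s')-\Phi(s),$$

where $\gamma$ is the discount rate. In episodic tasks the terminal state is given potential zero (Grześ, 2017).

Wiewiora (2003) proved that a tabular Q-learner receiving these rewards makes the same updates as an unshaped learner whose initial values were raised by $\Phi$. The two learners therefore have the same greedy and Boltzmann policies. The comparison has since been extended to potentials that depend on actions (Wiewiora, Cottrell, & Elkan, 2003) and to multi-agent systems (Devlin & Kudenko, 2011). It fails for potentials that change over time (Devlin & Kudenko, 2012).

Less is known under function approximation. Bordelon, Masset, Kuo, and Pehlevan (2023) analyze linear TD learning with a potential in the span of the features, where shaping translates the fixed point. Sun et al. (2022) treat a constant reward shift as a change of initialization, and Müller and Kudenko (2025) relate this to constant potentials. For offsets added to actions rather than rewards, Chen et al. (2026) report that a linear path helps a network absorb the offset. A recent survey cautions against asserting the equivalence for nonlinear approximators (Bahrpeyma, 2026). We know of no earlier result that characterizes when it holds for them, or that rules out every initialization of a neural network.

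## 2. New Results

Let $S$ be any set of states, let $A$ be a finite set of at least two actions, and let $0<\gamma\le1$. An approximator with weights $\theta\in\mathbb R^d$ assigns a value $Q_\theta(x)$ to each $x=(s,a)$. Write $V_\theta(s)=\max_aQ_\theta(s,a)$. A *step of size $t$ at $x$* replaces $\theta$ by $\theta+t\nabla Q_\theta(x)$. The size may be any real number, and gradients are taken with respect to the weights.

An experience $\langle s,a,r,s'\rangle$ has a real reward $r$ and a successor $s'\in S\cup\{\bot\}$. The symbol $\bot$ marks the end of an episode, and all values and potentials are zero there. Following Wiewiora (2003), we compare a shaped learner $L$ with an unshaped learner $L'$. They use the same approximator and the same learning rate $\alpha>0$. Their weights $\theta$ and $\theta'$ start at $\theta_0$ and $\theta'_0$. In response to an experience, they take steps at $(s,a)$ of sizes $\alpha\delta$ and $\alpha\delta'$, where

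$$
\begin{aligned}
\delta&=r+F(s,s')+\gamma V_\theta(s')-Q_\theta(s,a),\\
\delta'&=r+\gamma V_{\theta'}(s')-Q_{\theta'}(s,a).
\end{aligned}
$$

By choosing $r$, we can give either one of the learners a step of any size. We measure the discrepancy between them by

$$D(s,a)=Q_{\theta'}(s,a)-Q_\theta(s,a)-\Phi(s),\qquad e(s)=V_{\theta'}(s)-V_\theta(s)-\Phi(s).$$

Both are zero at $\bot$. Subtracting the error terms gives

$$\delta'-\delta=\gamma e(s')-D(s,a).\tag{1}$$

The tabular theorem says that if $D$ is zero initially, then it stays zero.

We call the approximator *analytic* if each function $\theta\mapsto Q_\theta(x)$ is real analytic on $\mathbb R^d$. We call it *tame* if these functions are definable in a common o-minimal expansion of the real field. This includes everything built from arithmetic, maxima, exponentials, logarithms and the Gaussian distribution function (Wilkie, 1996; Speissegger, 1999). Tables, linear approximators, and networks with tanh, logistic, softplus or GELU units are thus analytic and tame. ReLU networks are tame. We use four standard facts (van den Dries, 1998):

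- **(T1)** Sets and functions defined from tame ones by first-order formulas are tame. In particular, compositions, derivatives and projections are tame.
- **(T2)** A tame subset of $\mathbb R$ is a finite union of points and intervals.
- **(T3)** A tame family of nonempty sets has a tame selection.
- **(T4)** A bounded tame function of one real variable has a limit at $+\infty$.

We call $\theta_0$ *regular* if the gradients $\nabla Q_{\theta_0}(x)$, over all $x$, span the same space as the gradients at all weights taken together. Every $\theta_0$ is regular for a table or a linear approximator. For any approximator, $\theta_0$ is regular if the $d$ partial derivatives of $Q$ at $\theta_0$ are linearly independent functions of $x$.

Finally, $\Phi$ is a *fixed feature* if there is one vector $v$ such that

$$Q_{\theta+\tau v}(s,a)=Q_\theta(s,a)+\tau\Phi(s)\quad\text{for all }\theta,\tau,s,a.$$

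For a differentiable approximator, this is the same as $\langle v,\nabla Q_\theta(s,a)\rangle=\Phi(s)$ for all $\theta,s,a$.

**Theorem 1** *Let the approximator be analytic and tame, let $\theta_0$ be regular, and fix $\alpha$. The following are equivalent.*

*(a) $\Phi$ is a fixed feature.*

*(b) For all initial weights of $L$, there are initial weights of $L'$ such that $D=0$ throughout learning, on every sequence of experiences.*

*(c) For the one initialization $\theta_0$, there is a $\theta'_0$ such that $D=0$ initially and after every sequence of at most $d+1$ experiences.*

The main part of the proof will be needed again, so we state it separately. Say that a pair of weight vectors is *locked* on a set $X\subseteq S\times A$ if $D$ vanishes on $X$, and still does so after both vectors take the same sequence of at most $d+1$ steps, of arbitrary sizes, at elements of $X$. The first half of the argument recovers the geometry of the weights from the way the outputs respond to training. That idea also appears in the realization theory of gradient control systems (Cortés, van der Schaft, & Crouch, 2005).

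**Lemma 1** *Let the approximator be analytic and tame, and let $\theta_0$ be regular. Suppose that for every finite $X$ there is a $\theta'$ such that $(\theta_0,\theta')$ is locked on $X$. Then $\Phi$ is a fixed feature.*

*Proof:* All steps lie in the span of the gradients, and $Q$ is constant in the directions orthogonal to that span. By projecting the weights onto it, we may assume that it is $\mathbb R^d$. Choose $x_1,\dots,x_d$ whose gradients at $\theta_0$ form a basis, and fix a finite $X$ containing them. Let $f(\theta)$ be the vector of values $Q_\theta(x)$ for $x\in X$, and let $p$ be the corresponding vector of potentials.

First we show that the learners differ by a rigid motion. Start from the locked pair, and let $(\theta(t),\theta'(t))$ be the result of steps of sizes $t_1,\dots,t_d$ at $x_1,\dots,x_d$. The derivative of $\theta(t)$ at $t=0$ has columns $\nabla Q_{\theta_0}(x_i)$, so it is invertible. Hence $T:\theta(t)\mapsto\theta'(t)$, for small $t$, defines an analytic map on a ball around $\theta_0$. On this ball,

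$$f(T\theta)=f(\theta)+p.\tag{2}$$

Let $J(\theta)$ be the square matrix with rows $\nabla Q_\theta(x_i)$, and shrink the ball so that $J$ is invertible on it. Differentiating (2) gives $J(T\theta)\,\partial T(\theta)=J(\theta)$, so $J(T\theta)$ is invertible too. Now let $\theta$ and $T\theta$ take one more step, of size $\tau$ at $x_j$. Differentiating the identity $D(x_i)=0$ at $\tau=0$, for all $i$ and $j$, gives

$$J(T\theta)J(T\theta)^\top=J(\theta)J(\theta)^\top .$$

It follows that $\partial T(\theta)=J(T\theta)^{-1}J(\theta)$ is orthogonal. The numbers $\langle\partial_i\partial_jT,\partial_kT\rangle$ are therefore antisymmetric in $j,k$. They are also symmetric in $i,j$, so they vanish. Thus $T\theta=R\theta+q$ for an orthogonal matrix $R$ and a vector $q$. By analyticity, (2) holds for this affine map on all of $\mathbb R^d$.

Next we remove the rotation. Since $R$ is orthogonal, we can write $q=v+(I-R)z$ with $Rv=v$. After moving the origin to $z$, equation (2) reads $f(R\theta+v)=f(\theta)+p$. Consider

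$$G=\{(U,\tau): U\text{ is orthogonal},\ Uv=v,\text{ and }f(U\theta+\tau v)=f(\theta)+\tau p\text{ for all }\theta\}.$$

This set is closed, tame, and a group under $(U,\tau)(U',\tau')=(UU',\tau+\tau')$. It contains $(R,1)$. Its projection on the second coordinate is therefore an infinite tame subgroup of $\mathbb R$. By (T2), that subgroup contains an interval, so it is $\mathbb R$.

By (T3), there is a tame function $U(\cdot)$ with $(U(\lambda),\lambda)\in G$ for all $\lambda$. By (T4), it converges to an orthogonal matrix as $\lambda\to\infty$. For fixed $\tau$, the elements $(U(\lambda+\tau)U(\lambda)^{-1},\tau)$ of $G$ then converge to $(I,\tau)$. Hence $f(\theta+\tau v)=f(\theta)+\tau p$ for all $\theta$ and $\tau$, a statement that does not depend on the choice of origin.

We have shown that the vectors $v$ satisfying $\langle v,\nabla Q_\theta(s,a)\rangle=\Phi(s)$ for all $\theta$ and all $(s,a)\in X$ form a nonempty affine subspace. Choose $X$ to minimize its dimension. Adding another element to $X$ cannot shrink the subspace, so its members work for all states and actions. □

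*Proof of Theorem 1:* That (a) implies (b) is Wiewiora's induction. Start with $\theta'=\theta+v$. Then $D=0$ and $e=0$, so $\delta'=\delta$ by (1). The gradients at $\theta+v$ and $\theta$ are equal, so $\theta'=\theta+v$ still holds after the update.

Clearly (b) implies (c). Under (c), equation (1) shows that the learners take steps of equal size on each of their first $d+1$ experiences. These sizes are arbitrary, so $(\theta_0,\theta_0')$ is locked on every $X$. Lemma 1 gives (a). □

Every potential is a fixed feature of a finite table, so Theorem 1 contains the tabular equivalence. For a linear approximator, the fixed features are the potentials in the span of the features.

Neither regularity nor tameness can be dropped. Let $\Phi$ be nonconstant, and consider $Q(s,a)=w_a+\psi(y)\Phi(s)$ with weights $w_a$ and $y$. If $\psi'$ has a zero, then $\Phi$ is not a fixed feature. For the tame function $\psi(y)=3y^2-2y^3$, condition (c) nevertheless holds when the learners share the $w_a$ and start at the irregular points $y=0$ and $y'=1$. For $\psi(y)=y+\sin(2\pi y)/(2\pi)$, which is analytic but not tame, the point $y=0$ is regular and (b) holds with $y'=y+1$.

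Two learners might act alike even though their values disagree. Their disagreement might also be confined to experiences that never occur in the task at hand. Our next result addresses both possibilities.

A *task* specifies a nonempty set of start states and a nonempty set of possible successors for each $(s,a)$. It also specifies a nonempty open interval of possible rewards for each possible transition. The intervals may be arbitrarily short. A *trajectory* is a finite sequence of possible experiences in which each begins where the previous one ended. The first experience, and any experience following $\bot$, begins at a start state. The task is *communicating* if every trajectory can be continued so as to act in any given state.

We compare Boltzmann policies at a common temperature. They agree in all states exactly when the learners agree on every *gap* $Q(s,a)-Q(s,b)$.

**Theorem 2** *Let the approximator be analytic and tame, and let $\theta_0$ be regular. Suppose that $\gamma<1$, that $\Phi$ and each $Q_\theta$ are bounded, and that in each state $s$ the vectors $\nabla Q_{\theta_0}(s,a)$ are not all equal. Fix any communicating task. If $\Phi$ is not a fixed feature, then for every $\theta'_0$, and for all but finitely many $\alpha$, some trajectory of the task leaves $L$ and $L'$ with different Boltzmann policies.*

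*Proof:* Fix $\theta'_0$, and call $\alpha$ good if the policies agree after every trajectory, including the empty one. We suppose that infinitely many rates are good, and show that $\Phi$ is a fixed feature.

A *path* is a trajectory with its rewards omitted. Fix a reference action $a^*$ and a path with transitions $(s_i,a_i,s_i')$ for $1\le i\le k$, and put $x_i=(s_i,a_i)$. For $(t,\alpha)\in\mathbb R^k\times\mathbb R$, define

$$
\begin{aligned}
\theta_i&=\theta_{i-1}+t_i\nabla Q_{\theta_{i-1}}(x_i),\\
\theta'_i&=\theta'_{i-1}+(t_i+\alpha c_i)\nabla Q_{\theta'_{i-1}}(x_i),\\
c_i&=\gamma D(s'_i,a^*)-D(s_i,a^*),
\end{aligned}
$$

where $D$ in $c_i$ is evaluated at $(\theta_{i-1},\theta'_{i-1})$. These are analytic and tame functions of $(t,\alpha)$.

If $\alpha$ is good, then $D(s,a)=e(s)$ for all $s$ and $a$ at every point of a trajectory. By (1), the learners follow the recursion above with $t_i=\alpha\delta_i$. Each $t_i$ equals $\alpha r_i$ plus a continuous function of $t_1,\dots,t_{i-1}$, so the possible rewards produce a nonempty open set of vectors $t$. On that set, every gap $g$ satisfies

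$$g(\theta_k)=g(\theta'_k).\tag{3}$$

By analyticity, (3) holds for all $t$ whenever $\alpha$ is good. For fixed $t$, it therefore holds on an infinite tame set of rates, and this set contains an interval. By analyticity again, (3) holds for all $(t,\alpha)$. This is true of every path.

Call $x$ *visible* if $\langle\nabla g(\theta_0),\nabla Q_{\theta_0}(x)\rangle\ne0$ for some gap $g$. Every state has a visible action. Indeed, if two of its actions have gradients $u\ne u'$, then $\langle u-u',u\rangle$ and $\langle u-u',u'\rangle$ cannot both vanish.

We claim that $c_k$ is identically zero if $x_k$ is visible. Let $g$ witness the visibility. Differentiating (3) in $t_k$ at $(t,\alpha)=0$ shows that $\langle\nabla g(\theta'_0),\nabla Q_{\theta'_0}(x_k)\rangle\ne0$. So, for all $(t,\alpha)$ near zero, the function

$$\tau\mapsto g\big(\theta'_{k-1}+\tau\nabla Q_{\theta'_{k-1}}(x_k)\big)$$

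is strictly monotone on a fixed interval around zero. Set $t_k=0$, which does not affect $c_k$. Then $\theta_k=\theta_{k-1}$. Applying (3) to the path and to its prefix shows that this function has the same value at $\tau=0$ and $\tau=\alpha c_k$. Thus $\alpha c_k$ vanishes near zero, and the claim follows by analyticity.

Now put $\alpha=0$ in the recursion. Both weight vectors then take the same steps, and a transition with $t_i=0$ moves neither. Since the task is communicating, any finite sequence of steps, at any state-action pairs, can be realized along a path by inserting such transitions.

Consider the weights at the end of such a sequence. By (3), $D(s,a)$ does not depend on $a$. Given a state $s$, continue the path to $s$ without moving the weights, and take a visible action there. The claim gives $D(s,a^*)=\gamma D(s',a^*)$ for some $s'$. Hence $\sup|D|\le\gamma\sup|D|$. Since $D$ is bounded, it is zero. Thus $(\theta_0,\theta_0')$ is locked on every $X$, and Lemma 1 applies. □

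A greedy policy reveals much less than a Boltzmann policy. Call the learners *greedy-equivalent* if, after every finite sequence of experiences, they have the same set of greedy actions in every state. Here we return to a single learning rate. To learn anything from greedy actions, we need training to be able to change them. Call the approximator *steerable* if, from any weights and for any $(s,a)$, finitely many steps can make $a$ the only greedy action in $s$. Tables are steerable, and Section 3 shows that analytic networks are too.

**Theorem 3** *Let the approximator be analytic, tame and steerable, let $\theta_0$ be regular, and fix $\alpha$. Some $\theta'_0$ makes the learners greedy-equivalent if and only if $\Phi$ is a fixed feature.*

The proof uses two lemmas, neither of which needs regularity. The first does not use differentiability either, so it also applies to ReLU networks trained by backpropagation.

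**Lemma 2** *Let the approximator be tame and the learners greedy-equivalent. Suppose they have reached weights from which a single step can change a greedy set of $L$. Then $e=0$ in every state.*

*Proof:* Let the step be at $x$. Let $\Gamma(t)$ and $\Gamma'(t)$ be the greedy sets of the two learners, in the affected state, after a step of size $t$ at $x$. By (1),

$$\Gamma(t)=\Gamma'\big(t-\alpha D(x)+\alpha\gamma e(s')\big)$$

for every $t$ and every successor $s'$. Comparing a given $s'$ with $\bot$ gives $\Gamma(t+\alpha\gamma e(s'))=\Gamma(t)$. The function $\Gamma$ has finitely many values and tame level sets, so by (T2) it is constant for large $t$. If it had a nonzero period it would be constant everywhere, contrary to our assumption. Hence $e(s')=0$. □

**Lemma 3** *Let the approximator be analytic, tame and steerable, and let the learners be greedy-equivalent. For every finite $X$ there is a $\theta'$ such that $(\theta_0,\theta')$ is locked on $X$.*

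*Proof:* Fix $x=(s,a)$. Let $\Omega$ be the set of weights at which $a$ is the only greedy action in $s$, and from which some single step makes $a$ non-greedy in $s$. This set is open.

We first show that $L$ can reach $\Omega$. Steer to weights at which $a$ is the only greedy action in $s$. From there, choose further steps that make $a$ non-greedy. After each of these further steps, every gap $Q(s,a)-Q(s,b)$ with $b\ne a$ is an analytic function of their sizes, and it is positive when all the sizes are zero. A small change of sizes therefore makes all these gaps nonzero, while leaving $a$ non-greedy at the end. The weights just before $a$ first becomes non-greedy lie in $\Omega$. Let $\omega_x$ be the list of state-action pairs used to reach them from $\theta_0$.

Now take any list $\omega=(y_1,\dots,y_k)$ that contains $\omega_x$ as a subsequence. Give the learners experiences at $y_1,\dots,y_k$, each with successor $\bot$, choosing the rewards so that the steps of $L$ have sizes $t_1,\dots,t_k$. By (1), the steps of $L'$ have sizes $t_i-\alpha D(y_i)$, with $D$ evaluated just before the step. Both final weight vectors are therefore analytic in $t\in\mathbb R^k$.

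Since unused steps may have size zero, $L$ ends in $\Omega$ for a nonempty open set of $t$. For these $t$, Lemma 2 gives $e(s)=0$. The action $a$ is greedy for both learners, so $D(x)=e(s)=0$. By analyticity, $D(x)=0$ at the end of $\omega$ for every $t$.

Finally, concatenate the lists $\omega_x$ for $x\in X$ and run the result with $t=0$. This leaves $L$ at $\theta_0$ and brings $L'$ to some $\theta'$. By the previous paragraph, $D$ vanishes on $X$ at this pair and after any further experiences with successor $\bot$. By (1), such experiences at elements of $X$ give the two learners steps of equal size. The pair is therefore locked on $X$. □

*Proof of Theorem 3:* If $\Phi$ is a fixed feature, Theorem 1 keeps $D=0$, so the greedy sets agree. The converse follows from Lemmas 3 and 1. □

## 3. Shaping in Neural Networks

Consider a fully connected network with $\ell\ge1$ hidden layers and states $S\subseteq\mathbb R^m$. Put $h^0(s)=s$. A unit $u$ in layer $j$ has input $z_u(s)=\langle W_u,h^{j-1}(s)\rangle+\beta_u$ and output $h^j_u(s)=\sigma(z_u(s))$. The Q-values are

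$$Q(s,a)=\langle w_a,h^\ell(s)\rangle+\beta_a ,$$

and all weights and biases are trained.

Suppose first that $\sigma$ is analytic and tame. Constant potentials are fixed features, through the output biases $\beta_a$. There are no others, because at $\theta=0$ no partial derivative of $Q$ depends on $s$. The output biases also give different actions different gradients, as Theorem 2 requires.

These networks are steerable. To see this, fix $(s,a)$ and starting weights $\eta$, and put

$$H(\theta)=Q_\theta(s,a)-\log\sum_{b\ne a}\exp Q_\theta(s,b).$$

The closure $C$ of the weights reachable from $\eta$ is preserved by steps. Suppose $H\le0$ on $C$. Then $H(\theta)-\|\theta-\eta\|/2$ attains its maximum over $C$. At a maximizer, write $\nabla H=\sum_bc_b\nabla Q(s,b)$. Successive steps of sizes $\tau c_b$ at the pairs $(s,b)$ trace a curve in $C$ whose velocity at $\tau=0$ is $\nabla H$. Maximality gives $\|\nabla H\|^2\le\|\nabla H\|/2$, which contradicts $\partial H/\partial\beta_a=1$. So $H>0$ at some reachable weights, and there $a$ is the only greedy action.

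For tanh units, regularity follows from a theorem of Fefferman (1994), also stated by Vlačić and Bölcskei (2019). There is an open set of weights, of full measure, within which two networks computing the same function on $\mathbb R^m$ differ only by permutations and sign changes of hidden units. Fefferman also applies tanh to the outputs, which is immaterial because tanh is injective.

**Corollary 1** *Consider a tanh network of any depth and widths, and let $S$ have nonempty interior. Almost every $\theta_0$ is regular. For such $\theta_0$, the equivalences in Theorems 1 and 3 hold exactly for constant potentials. If $\gamma<1$, the conclusion of Theorem 2 holds for every bounded nonconstant potential.*

*Proof:* Each $Q_\theta$ is bounded, so only regularity remains to be checked. Let $\rho$ be the largest dimension spanned by the gradients at a single weight vector. It is attained wherever a certain nonzero analytic minor does not vanish. It is therefore attained almost everywhere, and in particular at some point of Fefferman's open set.

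Choose $\rho$ values $Q(x_i)$ with independent gradients at that point. If $\rho<d$, their common level set is locally a connected manifold of positive dimension. By maximality of $\rho$, every $Q(x)$ is constant along it. The network is analytic in $s$, so these infinitely many weight vectors compute the same function on $\mathbb R^m$. This contradicts Fefferman's theorem, so $\rho=d$. □

Theorem 3 says nothing about ReLU networks, or about irregular weights. For two standard kinds of unit, a direct argument removes these restrictions. For the ReLU $\sigma(z)=\max(z,0)$, gradients are computed by backpropagation with the usual convention $\sigma'(0)=0$.

**Theorem 4** *Consider a ReLU network or a logistic network, with any depth, widths and learning rate. Let $\theta_0$ and $\theta'_0$ be arbitrary. If the learners are greedy-equivalent, then $\Phi(s_1)=\Phi(s_2)$ whenever $\langle s_1,s_2\rangle>-1$. In particular, if $S$ is connected or consists of vectors with nonnegative entries, then a greedy-equivalent initialization exists if and only if $\Phi$ is constant.*

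*Proof:* Fix two states with $\langle s_1,s_2\rangle>-1$. Let $g_u(s,a)$ be the backpropagated derivative of $Q(s,a)$ with respect to $z_u(s)$. For a unit in layer $j$, a step of size $t$ at $(s,a)$ adds $tg_u(s,a)h^{j-1}(s)$ to $W_u$ and $tg_u(s,a)$ to $\beta_u$.

We begin with ReLU units. Call a unit *off* if $z_u\le0$ at both $s_1$ and $s_2$. Such a unit has $g_u=0$ at both states. Let $n_j$ be the number of units of layer $j$ that are off, counted over both learners. Among all pairs of weights that the learners can reach, call a pair *extreme* if it maximizes $(n_1,\dots,n_\ell)$ in lexicographic order.

At an extreme pair, every $g_u(s_i,a)$ is zero for both learners. Otherwise, fix $(s_i,a)$ for which this fails. Let $j$ be the lowest layer in which a unit $u$ of either learner has $g_u(s_i,a)\ne0$. This unit is not off. An experience at $(s_i,a)$ changes neither the layers below $j$ nor the units of layer $j$ that are off. If the learner containing $u$ takes a step of size $t$, then for $k=1,2$ the input $z_u(s_k)$ changes by

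$$t\,g_u(s_i,a)\big(\langle h^{j-1}(s_i),h^{j-1}(s_k)\rangle+1\big).$$

The last factor is positive, by assumption if $j=1$ and because ReLU outputs are nonnegative if $j>1$. A suitable reward therefore turns $u$ off. This increases $n_j$ and preserves the earlier counts, a contradiction.

An experience at $(s_i,a)$ thus changes only output weights and biases, and it leads from an extreme pair to another extreme pair. Suppose that a unit $u$ in the last hidden layer of either learner had $z_u(s_i)>0$. Then $g_u(s_i,a)=w_{a,u}$ would be zero both before and after the experience. This is impossible, because a step of size $t\ne0$ adds $tz_u(s_i)$ to $w_{a,u}$.

So at an extreme pair, both learners have $h^\ell(s_1)=h^\ell(s_2)=0$, and each has $V(s_1)=V(s_2)$. A step at $(s_1,a)$ now simply adds its size to $\beta_a$, so it can change the greedy set. Lemma 2 gives $e(s_1)=e(s_2)=0$, and hence $\Phi(s_1)=\Phi(s_2)$.

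Now consider logistic units, whose outputs lie in $(0,1)$. Fix an action $a$. Lemma 3 supplies a pair locked on $\{(s_1,a),(s_2,a)\}$. Take a common step at $(s_1,a)$ that leaves every $w_{a,u}$ nonzero in both networks. All but finitely many sizes will do. Each unit in the last hidden layer then has $g_u=\sigma'(z_u(s_1))w_{a,u}\ne0$.

Take a second common step at $(s_1,a)$, of size $t$, and let $\bar h$ be the new output of layer $\ell-1$. The new input of $u$ at $s_k$ is

$$\langle W_u,\bar h(s_k)\rangle+\beta_u+t\,g_u\big(\langle h^{\ell-1}(s_1),\bar h(s_k)\rangle+1\big).$$

As $t\to\infty$, the first two terms stay bounded and the last factor stays above a positive constant. The outputs of $u$ at $s_1$ and $s_2$ therefore approach the same limit exponentially fast. The output weights grow only linearly in $t$, so $Q(s_1,a)-Q(s_2,a)\to0$ in both networks. Since the pair is locked, $\Phi(s_1)=\Phi(s_2)$.

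In both cases $\Phi$ is locally constant, so it is constant if $S$ is connected. If states have nonnegative entries, then every two states satisfy $\langle s_1,s_2\rangle>-1$. Conversely, adding a constant potential to every output bias changes no gradient, so the induction in Theorem 1 applies. □

Theorem 4 includes finite state spaces with one-hot inputs, and networks wide enough to represent every Q-table. The equivalence can therefore fail even when the representation places no restriction on the values.

## 4. Conclusion

We have characterized when potential-based shaping can be replaced by an initialization, for analytic and tame approximators at regular weights. The potential must be a fixed feature. Under the additional hypotheses of Theorems 2 and 3, asking only for the same policies does not enlarge this class. For the standard networks of Section 3, it contains only the constants.

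In practice, this means that pretraining such a network to include a nonconstant potential cannot reproduce shaping in general, however accurate the fit. A designer who wants the effect of shaping without altering the rewards can instead add $\Phi$ to the network's output as an untrained term. The tabular induction applies to that construction unchanged.

Our results concern exact equivalence under plain gradient updates, and they do not say which learner performs better. Theorem 2 works within one task and allows bounded rewards, whereas Theorems 3 and 4 use arbitrary experiences, including large rewards. We have not characterized general approximators at irregular weights. It would also be useful to know how closely an initialization can imitate shaping when it cannot do so exactly.
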